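# Long Step Affine Scaling Fails From Almost Every Starting Point on Open Sets of Semidefinite Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the long step primal affine scaling algorithm for semidefinite programs whose optimal solution is strictly complementary, is primal nondegenerate, and satisfies a strict convexity condition. These conditions hold for almost every solvable, strictly feasible program whose matrix order $n$ and feasible dimension $\nu$ satisfy $\nu+\sqrt{2\nu}\le n+2$. Let $s$ be the rank of the dual optimal slack, and suppose that $s\ge2$ and $\nu>s(s+1)/2$. Draw the step ratios independently and uniformly from $(1-\varepsilon,1)$, with $\varepsilon$ below a threshold depending on the program. We prove that from almost every starting point, with probability one, the objective values converge to a non-optimal limit. When $s=2$, the same holds for every fixed ratio sufficiently close to one. Neither inequality on $s$ can be dropped.

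## 1 Introduction

The affine scaling algorithm of Dikin [4] is reliable on typical linear programs (LP). Under primal and dual nondegeneracy, its long step version converges to the optimum for every step ratio below one (Vanderbei, Meketon and Freedman [17]). Without nondegeneracy it does so for ratios up to $2/3$ (Tsuchiya and Muramatsu [15]). For larger ratios the dual estimates can oscillate (Hall and Vanderbei [6], Castillo and Barnes [3]), and on a degenerate program the algorithm can fail (Mascarenhas [8]).

For semidefinite programming (SDP), the continuous affine scaling trajectories converge to the optimum (Goldfarb and Scheinberg [5]), but the discrete algorithm need not. Muramatsu [10] found a nondegenerate, strictly complementary $2\times2$ program on which it fails from a region of starting points close to the boundary. Vanderbei [16] had observed similar behavior for a semi-infinite LP, and Muramatsu and Vanderbei [11] found it for primal-dual directions. Convergence results have since been obtained by modifying the method (Renegar and Sondjaja [13]) or its stepsize rule (Qian, Liao and Sun [12]).

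The example of [10] leaves open whether failure is typical or is caused by a poor start, and that paper ends by suggesting that well-chosen starting points may suffice. In this paper we show that, for ratios near one, the good starting points can form a null set, and that this happens on open sets of programs.

Our results concern the *regular* programs defined in Section 3. Write $n$ for the matrix order, $\nu$ for the dimension of the feasible region, and $s$ for the rank of the dual optimal slack. Let $\varepsilon>0$ be sufficiently small, depending on the program.

* If $s\ge2$ and $\nu>s(s+1)/2$, then for almost every sequence of ratios in $(1-\varepsilon,1)$ the algorithm fails from almost every starting point (Theorem 12).
* If $s=2$ and $\nu>3$, it fails from almost every starting point with the fixed ratio $1-\varepsilon$ (Theorem 13).
* If $s=1$ or $\nu=s(s+1)/2$, neither conclusion holds (Proposition 14). The example of [10] has $s=1$.

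Almost all solvable, strictly feasible programs with $\nu+\sqrt{2\nu}\le n+2$ are regular. In a Gaussian model with $\nu/n\to a\in(0,1)$ and $\nu$ not a triangular number, the hypotheses of Theorem 12 hold with probability tending to one.

The reason for the failure is as follows. Near the optimum, the $s$ small eigenvalues behave like the nonbasic variables of an LP, and the instability seen in [3, 6] drives them apart. The largest of them limits the step, while the smallest limits the motion along the curved boundary. The iterates therefore reach the boundary before their tangential error has been removed.

Section 2 defines the algorithm and proves two estimates that hold almost everywhere. Section 3 introduces regular programs. Sections 4 and 5 analyze single steps and convergent sequences. The main theorems are proved in Section 6, and Section 7 discusses what remains open.

## 2 The Long Step Affine Scaling Algorithm

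Let $\mathcal S(n)$, $n\ge2$, be the space of real symmetric matrices, with trace inner product $\bullet$. We write $|\cdot|$ for the Frobenius norm and $\|\cdot\|$ for the operator norm. Consider
$$\min\ C\bullet X\quad\text{subject to}\quad A_i\bullet X=b_i\ (i=1,\dots,m),\quad X\succeq0. \tag{1}$$
Let $\mathcal L=\{H\in\mathcal S(n): A_i\bullet H=0\text{ for all }i\}$ and $\nu=\dim\mathcal L\ge1$. Assume that the set $\mathcal F$ of positive definite feasible points is nonempty and that (1) has a unique optimal solution $X^*$. The level sets are then compact and shrink to $X^*$. Null sets in $\mathcal F$ refer to $\nu$-dimensional Lebesgue measure.

The affine scaling direction $D(X)\in\mathcal L$ is determined by
$$\operatorname{tr}\big(X^{-1}D(X)X^{-1}H\big)=C\bullet H\qquad(H\in\mathcal L). \tag{2}$$
This is the direction $XS(X)X$ of [10]. The number $\lambda(X)=\lambda_{\max}(X^{-1/2}D(X)X^{-1/2})$ is positive because (1) is bounded. Put $\Delta(X)=D(X)/\lambda(X)$, so that $X-\Delta(X)$ is on the boundary. The long step algorithm is
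$$X_{k+1}=X_k-\mu_k\Delta(X_k),\qquad \mu_k=1-\varepsilon_k,\quad 0<\varepsilon_k\le\varepsilon. \tag{3}$$
Under the *fixed rule*, $\varepsilon_k=\varepsilon$. Under the *random rule*, the $\varepsilon_k$ are independent and uniform on $(0,\varepsilon)$.

A sequence (3) is *successful* if $X_k\to X^*$. Otherwise $C\bullet X_k$ decreases to a limit strictly above the optimal value.

Throughout, $\varepsilon$ is sufficiently small. Positive constants $K,c$ may change from line to line. They, and the constants in $O(\cdot)$ and $\asymp$, depend on the program but not on $\varepsilon$, unless we say otherwise.

The map $\Delta$ is semialgebraic, locally Lipschitz, and has one-sided directional derivatives everywhere. We first bound derivatives by algebraic complexity, in the spirit of Yomdin [18].

**Proposition 1** *Fix a locally Lipschitz semialgebraic function $f$ on $\mathcal F$. Let the ratios be given, and let $X_0$ run along a line with affine parameter $t$. Then for all $h>0$,*
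$$\int_{\{t:\,|f(X_k)|\le h\}}\Big|\frac{d}{dt}f(X_k)\Big|\,dt\le K^{k+1}h ,$$
*where $K$ does not depend on the line or the ratios.*

*Proof:* For a given value $a$, consider the tuples $(t,X_0,\dots,X_k)$ that satisfy (3) and $f(X_k)=a$. They form a union of at most $K^{k+1}$ sets, each defined by $O(k+1)$ polynomial equations and inequalities of bounded degree. Slack variables turn each of these sets into the projection of an algebraic set of bounded degree in $O(k+1)$ variables.

A real algebraic set of degree at most $q$ in $N$ variables has at most $q(2q-1)^{N-1}$ components [9]. Hence $f(X_k)=a$ has at most $K^{k+1}$ isolated solutions $t$. The area formula gives the claim. □

**Proposition 2** *Let $J_k=\partial X_k/\partial X_0$.*

*(a) For any sequence of ratios, preimages of null sets under $X_0\mapsto X_k$ are null, and $J_k$ exists and is invertible almost everywhere.*

*(b) Fix the ratios and $h>0$. For almost every $X_0$ such that $|X_k-X^*|\le h^k$ for all large $k$, we have $\|J_k\|\le(Kh)^k$ for all large $k$.*

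*(c) Under the random rule, for almost every $X_0$, almost surely $|\det J_k|\ge\varepsilon^{2\nu k}$ for all large $k$.*

*Proof:* Off a closed semialgebraic null set, $\Delta$ is analytic. There $P_X(\mu)=\det(I-\mu\Delta'(X))$ is a polynomial in $\mu$ with $P_X(0)=1$. So the semialgebraic set $\{(\mu,X):P_X(\mu)=0\}$ has dimension at most $\nu$, and only finitely many of its $\mu$-fibers have positive measure. For small $\varepsilon$ none of these $\mu$ lies in $[1-\varepsilon,1)$. Every step is then a local diffeomorphism off a null set, which proves (a).

For (b), apply Proposition 1 to the coordinates of $X-X^*$ along coordinate lines. Within any bounded region, the integral of $\|J_k\|$ over $\{|X_k-X^*|\le h^k\}$ is at most a constant times $(Kh)^k$. Markov's inequality and the Borel–Cantelli lemma give (b), with a larger $K$.

For (c), write $P_X(\mu)=\prod_{i=1}^\nu(1-\mu a_i)$. A factor has modulus at least $1/2$ if $|a_i|\le1/2$, and at least $|\mu-\operatorname{Re}(1/a_i)|/2$ otherwise. Thus $E|1-\mu a_i|^{-1/2}\le K\varepsilon^{-1/2}$. Hölder's inequality and successive conditioning give
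$$E|\det J_k|^{-1/(2\nu)}\le(K\varepsilon^{-1/2})^k.$$
Hence $|\det J_k|<\varepsilon^{2\nu k}$ has probability at most $(K\sqrt\varepsilon)^k$, which is summable. □

## 3 A Class of Examples

We call (1) *regular* if it has an optimal solution $X^*$ and a dual optimal slack $S^*\succeq 0$ with the following properties.

* **(R1)** $X^*S^*=0$, $X^*+S^*\succ0$, and $s=\operatorname{rank}S^*\ge1$.
* **(R2)** Every quadratic form on $\ker X^*$ is the restriction of some $H\in\mathcal L$.
* **(R3)** $Hu\ne0$ for all nonzero $H\in\mathcal L$ and all nonzero $u\in\ker X^*$.

The first two are strict complementarity and primal nondegeneracy [1]. The third is a strict convexity condition, and it implies that $X^*$ is the only optimal solution. By (R2), $\mathcal F\ne\emptyset$, $S^*$ is unique, and
$$d=\nu-s(s+1)/2\ge0 .$$

For an example, minimize $t=x_1+x_2$ subject to
$$\begin{pmatrix}1&0&x_4&t\\0&1&-t&x_4\\x_4&-t&x_1&x_3\\t&x_4&x_3&x_2\end{pmatrix}\succeq0. \tag{4}$$
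Here $X^*=\operatorname{diag}(1,1,0,0)$ and $S^*=\operatorname{diag}(0,0,1,1)$, and (R1), (R2) are clear. Suppose $H\in\mathcal L$ annihilates a nonzero vector of $\ker X^*$. Its first two rows force $x_4=t=0$. Its lower block is then traceless and singular, hence zero. So (4) is regular, with $s=2$ and $d=1$.

To discuss typical programs, write (1) in the form
$$\min\ \bar c^{\,T}x\quad\text{subject to}\quad G_0+\textstyle\sum_{i=1}^\nu x_iG_i\succeq0. \tag{5}$$
The genericity of (R1) and (R2) in the next proposition is due to Alizadeh, Haeberly and Overton [1].

**Proposition 3** *Let $\nu+\sqrt{2\nu}\le n+2$. Almost all data for which (5) is solvable and strictly feasible give a regular program. For each $s\ge1$ with $s(s+1)/2\le\nu$, the regular programs with dual rank $s$ include a nonempty open set of data.*

*Proof:* We may take $G_1,\dots,G_\nu$ linearly independent. A solvable, strictly feasible program has a complementary pair $(X^*,S^*)$, and such a pair is determined by $P=X^*-S^*\in\mathcal S(n)$. The formulas
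$$G_0=X^*-\textstyle\sum_i x_i^*G_i,\qquad \bar c_i=G_i\bullet S^*$$
define a continuous semialgebraic map from the parameters $(G_1,\dots,G_\nu,P,x^*)$ to the data. The two spaces have equal dimension, so semialgebraic null sets of parameters can be discarded.

Discard singular $P$. If $s=0$ then $\bar c=0$. The matrices of corank $s$ have codimension $s(s+1)/2$, so if this exceeds $\nu$, then $G_0$ is confined to a null set. In the remaining cases, for fixed $P$, (R2) fails only on a proper algebraic set of $(G_i)$.

For nonzero $x$ and $u$, the equation $\sum x_iG_iu=0$ imposes $n$ independent conditions on $(G_i)$. The directions of $x$ and of $u\in\ker X^*$ have $\nu+s-2$ parameters, and $\nu+s-2<n$ because $s<\sqrt{2\nu}$. So (R3) also fails only on a null set.

Finally, the regular parameters with given $s$ form a nonempty open set on which the map is injective. Its image is open by invariance of domain. □

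**Proposition 4** *In (5) let $G_0=I$ and $\bar c=(1,0,\dots,0)$, and let $G_1,\dots,G_\nu$ be independent GOE matrices. Suppose that $n\to\infty$, $\nu/n\to a\in(0,1)$, and $\nu$ is not a triangular number. With probability tending to one, the program is regular with $s\ge2$ and $d\ge1$.*

*Proof:* Normalize the limiting spectrum to $[-2,2]$. All assertions below hold with probability tending to one. We use the following consequence of [2]. As $j\to\infty$, a uniformly random subspace of $\mathcal S(j)$ meets the semidefinite cone only at $0$ if its dimension is $o(j^2)$, and meets it nontrivially if its codimension is $o(j^2)$. In particular, the feasible region is bounded.

The null set in Proposition 3 is invariant under congruences and linear changes of $x$. These act transitively on the pairs $G_0\succ0$, $\bar c\ne0$, so the set is null in each fiber. Hence the program is regular, and $d\ge1$ by the choice of $\nu$.

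The matrix $S^*/\operatorname{tr}S^*$ maximizes $G_1\bullet S$ subject to $S\succeq0$, $\operatorname{tr}S=1$, and $G_i\bullet S=0$ for $i\ge2$. Let $U_j$ be spanned by the top $j$ eigenvectors of $G_1$. By the quoted fact, some feasible $S$ is supported on $U_{\lceil n^{3/4}\rceil}$. So the maximum is $2-o(1)$.

If $s=1$, there is therefore a unit vector $v$ with $v^TG_1v=2-o(1)$ and $Q(v):=(v^TG_iv)_{i\ge2}=0$. For every fixed $b\in(0,1)$, the semicircle law places $v$ within $o(1)$ of $U_{\lceil bn\rceil}$.

On the other hand, for a fixed unit vector $v$, the chi-square tail bound gives $|Q(v)|^2\ge a$ with probability at least $1-e^{-cn}$. The standard net bound $\sup_{|x|=1}\|\sum x_iG_i\|\le K$ shows that $Q$ is $2K$-Lipschitz on the sphere. The sphere of $U_{\lceil bn\rceil}$ is independent of $Q$ and has a net of suitably small fixed mesh with $e^{O(bn)}$ points. For small $b$, a union bound shows that $|Q|$ is bounded away from zero near this sphere. Hence $s\ge2$. □

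## 4 One Step Near the Optimal Solution

From now on the program is regular. The algorithm commutes with congruences, so we take $X^*=\operatorname{diag}(I,0)$ and $S^*=\operatorname{diag}(0,I_s)$. We work in a sufficiently small level set, which the algorithm never leaves. Factor
$$X=R\begin{pmatrix}I&0\\0&W\end{pmatrix}R^T,\qquad R=\begin{pmatrix}X_{11}^{1/2}&0\\Z&I\end{pmatrix},\qquad Z=X_{21}X_{11}^{-1/2}.$$
Thus $W$ is the Schur complement, and the optimality gap is $g(X)=\operatorname{tr}W+|Z|^2$.

Let $\tau$ and $\sigma$ be the largest and smallest eigenvalues of $W$, and put
$$e=|X-X^*|,\qquad \kappa=\frac\tau\sigma,\qquad \delta=1-\frac\sigma\tau,\qquad \rho=\frac{e^2}\tau,\qquad \Psi=\frac{\tau^2}\sigma,\qquad \gamma=\sqrt\rho+\sqrt\Psi .$$
Let $z$ be the orthogonal projection of $X-X^*$ onto the $d$-dimensional space $\mathcal L_0=\{H\in\mathcal L:H_{22}=0\}$. By (R2), $(W,z)$ is an analytic chart near $X^*$, and $e\asymp\tau+|z|$.

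The *blocks* $(\beta',\zeta',\omega')$ of $H\in\mathcal L$ are the $11$, $21$ and $22$ blocks of $R^{-1}HR^{-T}$. Here $\omega'$ is the derivative of $W$ along $H$. Let $(\beta,\zeta,\omega)$ be the blocks of $D=D(X)$, and put
$$\Sigma=W^{-1}\omega W^{-1},\qquad \Theta=W^{-1}\zeta,\qquad V=\begin{pmatrix}\beta&\zeta^TW^{-1/2}\\W^{-1/2}\zeta&W^{1/2}\Sigma W^{1/2}\end{pmatrix}.$$
Then $V$ is orthogonally similar to $X^{-1/2}DX^{-1/2}$, and (2) reads
$$\langle\beta-Z^TZ,\beta'\rangle+2\langle\Theta-Z,\zeta'\rangle+\langle\Sigma-I,\omega'\rangle=0\qquad(H\in\mathcal L). \tag{6}$$
Consider one step $X^+=X-\alpha D$, where $\alpha=\mu/\lambda$ and $\mu=1-\varepsilon_k$. Taking Schur complements gives
$$W^+=W-\alpha W\Sigma W-\alpha^2\zeta(I-\alpha\beta)^{-1}\zeta^T. \tag{7}$$
We write $\widehat W=W^{-1/2}W^+W^{-1/2}$. This is the Schur complement in $I-\alpha V$.

**Proposition 5** *We have $\Sigma=O(1)$, $\lambda\asymp|V|$, and*
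$$|\Delta(X)|\le K\sqrt\sigma,\qquad \varepsilon_kW\preceq W^+\preceq KW,\qquad \det W^+\le K\varepsilon_k\det W. \tag{8}$$
*Moreover, at least one of the following holds:*

*(i) $|V|\asymp\sqrt\sigma$ and $\operatorname{tr}(W^+)^{-1}\ge(1+c)\operatorname{tr}W^{-1}$;*

*(ii) $\tau/2\le|V|\le K\sqrt\sigma$.*

*Proof:* Let $u$ be a unit eigenvector of $W$ for $\sigma$, and let $x=R^{-T}(0,u)$. Then $x^TXx=\sigma$ and $x=(0,u)+O(e)$. By (R3) and compactness,
$$|H|\le K|Hx|\le K\sqrt\sigma\,|X^{-1/2}HX^{-1/2}|\qquad(H\in\mathcal L). \tag{9}$$
Since $|V|^2=S^*\bullet D$, it follows that $|V|\le K\sqrt\sigma$, $|\beta|\le K\sqrt\sigma|V|$ and $|\Theta|\le K$. By (6) and (R2),
$$\Sigma-I=O(e+|\Theta|). \tag{10}$$
So either $|\Theta|\ge c$ or $\Sigma\succeq I/2$. In the first case $|V_{21}|\ge c\sqrt\sigma\ge c|V|$. In the second case $V_{22}\succeq W/2$, which gives (ii).

Suppose $\lambda/|V|\to0$ along points tending to $X^*$. A limit of $V/|V|$ would be negative semidefinite with zero $11$ block, and hence with zero $21$ block. This is impossible in either case. Thus $\lambda\asymp|V|$. The eigenvalues of $I-\alpha V$ therefore lie in $[\varepsilon_k,K]$, and the smallest equals $\varepsilon_k$. Together with (9), this proves (8).

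In the first case $\alpha\asymp\sigma^{-1/2}$. Convexity of the inverse and (7) give
$$\operatorname{tr}(W^+)^{-1}\ge\operatorname{tr}W^{-1}+\alpha\operatorname{tr}\Sigma+\tfrac12\alpha^2|\Theta|^2\ge\operatorname{tr}W^{-1}+c/\sigma .$$
This proves (i). □

We call $X$ *tame* if $\rho\le\eta$ and $\Psi\le\eta$. The small constant $\eta$ is fixed after Proposition 8, before $\varepsilon$ is chosen.

**Proposition 6** *If $\Psi\le\eta$, then with $\chi=e+\Psi$,*
$$\Sigma=I+O(\chi),\qquad |\beta|+|W^{-1/2}\zeta|=O(\sqrt\sigma\chi),\qquad |D|=O(\sigma\chi). \tag{11}$$
*If $X$ is tame, then $|\Delta(X)|=O(e)$ and*
$$V=\operatorname{diag}(0,W)+O(\gamma\tau),\quad \widehat W=I-\mu W/\tau+O(\gamma),\quad \lambda_{\min}(\widehat W)=\varepsilon_k(1+O(\gamma)), \tag{12}$$
$$\tau^+\le\tau/3,\qquad \sigma^+\le2\varepsilon_k\tau,\qquad \kappa^+\le0.41\,\kappa+0.27/\varepsilon_k. \tag{13}$$

*Proof:* Put $a=|\beta|+|W^{-1/2}\zeta|$. By (R2), choose $H_1\in\mathcal L$ with last block $\omega$ and $|H_1|\le K|\omega|$. By (9), $|D-H_1|\le K(\sqrt\sigma a+|\omega|)$. Testing (6) with $D-H_1$ gives
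$$a^2\le K\big(a|\omega|/\sqrt\sigma+e\sqrt\sigma a+e|\omega|\big),$$
so $a\le K(e\sqrt\sigma+|\omega|/\sqrt\sigma)$. Since $|\omega|\le\tau^2|\Sigma|$, (10) yields $|\Sigma-I|\le K(e+\Psi|\Sigma|)$. This proves (11).

For tame $X$ we have $\chi\le\gamma$ and $\sqrt\sigma\chi\le\gamma\tau$. These give the first two parts of (12), and $|\Delta|\le K\sigma\chi/\tau\le Ke$.

A unit top eigenvector of $V$ has lower part $u$ with $|u|=1-O(\gamma)$. The variational formula for Schur complements gives $u^T\widehat Wu\le\varepsilon_k$. Since $\widehat W\succeq\varepsilon_kI$, this proves the rest of (12) and the bound on $\sigma^+$. Also $\tau^+\le(\frac1{4\mu}+O(\gamma))\tau$.

By (7) and (11), $(W-W^+)W^{-1}=\alpha W\Sigma+O(\gamma^2)$. By (8), $\|(W^+)^{-1}W\|\le\sqrt{\tau/(\varepsilon_k\sigma^+)}$. The identity $(W^+)^{-1}=W^{-1}+(W^+)^{-1}(W-W^+)W^{-1}$ now gives
$$\frac{1-O(\gamma)}{\sigma^+}\le\frac1\sigma+\frac1{\sqrt{\varepsilon_k\tau\sigma^+}} .$$
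Multiplying by $\tau^+$, we obtain
$$(1-O(\gamma+\varepsilon))\,\kappa^+\le\frac\kappa4+\frac12\sqrt{\frac{\kappa^+}{\varepsilon_k}}\le\frac\kappa4+\frac38\kappa^++\frac1{6\varepsilon_k}.$$
This proves (13). □

Give $\mathcal L_0$ the inner product $\operatorname{tr}(v_{21}^Tv'_{21})$. By (R3), $|v_{21}^Tu|\ge c|v||u|$ for $v\in\mathcal L_0$ and $u\in\mathbb R^s$. Define operators on $\mathcal L_0$ by
$$\langle v,M(W)v'\rangle=\operatorname{tr}(v_{21}^TW^{-1}v'_{21}),\qquad B=I-\alpha M(W)^{-1}.$$
We write $O_\kappa(a)$ for $O(\kappa^pa)$, where $p$ is a sufficiently large fixed exponent. A dot denotes a one-sided derivative along a tangent vector $(\dot W,\dot z)$, with $\mu$ fixed.

**Proposition 7** *Let $X$ be tame with $\kappa^pe\le c$. Then*
$$z^+=Bz+O_\kappa(\tau),\qquad \big(c(\delta+\varepsilon_k)-O_\kappa(e)\big)I\preceq B\preceq I. \tag{14}$$
*Moreover, with $u$ the lower part of a suitable unit top eigenvector of $V$,*
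$$\dot W^+=\dot W-\frac\mu\tau(W\dot W+\dot WW)+\frac\mu{\tau^2}(u^T\dot Wu)W^2+O_\kappa\big(\sqrt\rho\,|\dot W|+\sqrt\tau\,|\dot z|\big), \tag{15}$$
$$\dot z^+=B\dot z+O_\kappa\big((e/\tau)|\dot W|+\sqrt\rho\,|\dot z|\big). \tag{16}$$

*Proof:* An element of $\mathcal L$ is determined by its block $\omega'$ and its projection $v'$ onto $\mathcal L_0$. Its other blocks are linear in $(\omega',v')$, with coefficients analytic in $X$. Let $v$ be the projection of $D$, and substitute
$$W=tU,\qquad v=ty,\qquad \omega=t^2U\Sigma U.$$
Then (6) is a square linear system for $(\Sigma,y)$. Its coefficients are polynomial in $t,U,U^{-1}$ and analytic in $X$.

Regard $t,U,X$ as independent variables, with $U$ near $W/\tau$. At $t=0$, $X=X^*$, the system is block triangular with diagonal blocks $I$ and $2M(U)$. There its solution is $(I,0)$, and $\partial_zy=M(U)^{-1}$. When $\kappa^p(t+e)$ is small, the solution has first and second derivatives of size $O_\kappa(1)$.

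Now freeze $t$ at the value $\tau$, so that $\dot U=\dot W/\tau$. Put $w=(e/\tau)|\dot W|+|\dot z|$. Taylor's formula and $e^2\le\tau$ give
$$\Sigma=I+O_\kappa(e),\qquad y=M(U)^{-1}z+O_\kappa(\tau),$$
$$\dot\Sigma=O_\kappa(w),\qquad \dot y=M(U)^{-1}\dot z+O_\kappa\big((e/\tau)|\dot W|+e|\dot z|\big).$$
Thus $\beta$ and $\zeta$ are $O_\kappa(\tau e)$, with derivatives $O_\kappa(\tau w)$. It follows that $V-\operatorname{diag}(0,W)$ is $O_\kappa(\sqrt\tau e)$, with derivative $O_\kappa(\sqrt\tau w)$. Hence
$$\lambda=\tau(1+O_\kappa(\sqrt\rho)),\qquad \dot\lambda=u^T\dot Wu+O_\kappa(\sqrt\tau w).$$
Also $\lambda\asymp\tau$ by (12). Substituting into (7), into $z^+=z-\alpha ty$, and into their derivatives gives (15), (16) and the first part of (14).

Finally, $\alpha V_{22}\preceq\mu I$ gives $\alpha\tau\le\mu+O_\kappa(e)$. Applying (R3) to a bottom eigenvector of $W$ gives $M(W)\succeq(1+c\delta)\tau^{-1}I$. These two facts give the bounds on $B$. □

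We call $X$ *round* if $\delta<\delta_0$. Let $A$ denote the traceless part of $\dot W$, and define the cone
$$\mathcal C(X)=\big\{(\dot W,\dot z):\ |\dot W|\le(4+2\sqrt s)|A|,\ \ \sqrt\tau|\dot z|\le c_0|A|\big\}.$$

**Proposition 8** *There are $c_0>0$ and $\delta_0\in(0,1/4)$ such that, for small $\eta$ and $\varepsilon$, the following hold at every tame $X$.*

*(a) If $X$ is round, the derivative of the step maps $\mathcal C(X)$ into $\mathcal C(X^+)$, and $|A^+|\ge|A|/2$ on $\mathcal C(X)$.*

*(b) If $X$ is not round and $X^+$ is round, then $\kappa>1/(2\varepsilon_k)$. Moreover, $\partial X^+/\partial\varepsilon_k$ lies in $\mathcal C(X^+)$ and has $|A|\ge\tau/2$.*

*Proof:* (a) On the cone, (15) gives
$$\dot W^+=-A+(u^TAu)I+O(c_0+\delta_0+\varepsilon+\gamma)|A| .$$
Choose the constants so that the error is at most $|A|/2$. Then $|A^+|\ge|A|/2$ and $|\dot W^+|\le(2+\sqrt s)|A|$.

By (12), $\tau^+=O(\delta_0+\varepsilon+\gamma)\tau$. So (16) gives $\sqrt{\tau^+}|\dot z^+|\le K\sqrt{\delta_0+\varepsilon+\gamma}\,|A|$. This is at most $c_0|A|/2$ when $\delta_0,\eta,\varepsilon$ are small relative to $c_0$.

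(b) Put $x=\sigma/\tau\le1-\delta_0$. Evaluating $W^+$ on the extreme eigenvectors of $W$ and using roundness, we get $x(1-\mu x)=O(\varepsilon+\gamma)$. So $x\le1/4$ when $\eta,\varepsilon$ are small relative to $\delta_0$. Since $(1-\delta_0)\tau^+W^{-1}\preceq\widehat W\preceq\tau^+W^{-1}$, (12) gives
$$\kappa\ge(1-\delta_0)\frac{\lambda_{\max}(\widehat W)}{\lambda_{\min}(\widehat W)}\ge\frac{9/16-O(\gamma)}{\varepsilon_k}>\frac1{2\varepsilon_k}.$$
By (7) and (11), $\partial W^+/\partial\varepsilon_k=W^2/\tau+O(\gamma\tau)$. This matrix has norm at most $(\sqrt s+1)\tau$, and its traceless part has norm at least $\tau/2$. Also $\sqrt{\tau^+}\,|\partial z^+/\partial\varepsilon_k|\le K\sqrt\tau e\le K\gamma\tau$. □

We now fix $c_0$, $\delta_0$ and $\eta$. They depend only on the program.

## 5 Successful Sequences

Put $\theta=(K\varepsilon)^{1/s}$, with $K$ from (8). A subscript $k$ denotes evaluation at $X_k$. A successful sequence is *grazing* if $\Psi_k\ge\eta$ for all large $k$.

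**Proposition 9** *Along a successful sequence in the chosen level set,*
$$\sigma_j\le\theta^{j-k}\tau_k,\qquad e_j^2\le K\theta^{j-k}\tau_k\quad(j\ge k),\qquad \Psi_k\le K, \tag{17}$$
*and $\rho_k\le\eta$ for all large $k$.*

*Suppose also that the sequence is not grazing and that $\varepsilon_k\ge k^{-2}$ for large $k$. Then $X_k$ is eventually tame and $\kappa_k=O(k^2)$. Under the fixed rule, eventually $\kappa_k<1/(2\varepsilon)$.*

*Proof:* The first inequality follows from $\sigma_j^s\le\det W_j$ and (8). The second follows by summing the step lengths $|X_{i+1}-X_i|\le K\sqrt{\sigma_i}$ over $i\ge j$.

Let $j\ge k$ be the first index at which Proposition 5(ii) holds. If there is none, put $j=\infty$ and $X_\infty=X^*$. Up to time $j$, alternative (i) gives $\sigma_i\le s(1+c)^{k-i}\sigma_k$. So both $|X_j-X_k|$ and $\tau_j$ are $O(\sqrt{\sigma_k})$. Hence $\tau_k=O(\sqrt{\sigma_k})$, which completes (17).

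Suppose the assertion on $\rho_k$ fails for arbitrarily small $\varepsilon$. Then there are points $X\to X^*$ on successful sequences, with $\varepsilon\to0$ and $\rho>\eta$. By (17), $e^+=o(e)$, so $\alpha D=X-X^*+o(e)$. By (8), $e\le K\sqrt\sigma$, and therefore $\sigma\asymp\tau\asymp e^2$.

Now (11) gives $\Sigma\to I$, $\alpha\asymp e^{-2}$, $|D|=O(e^3)$, $|\omega|=O(e^4)$ and $|\Theta|=O(e)$. Since $X_{22}=O(e^2)$, (R3) gives $|Z|\asymp e$, and $\alpha\zeta=Z+o(e)$. Thus $Y=\alpha W^{-1/2}\zeta$ satisfies $|Y|\asymp1$.

Testing (6) with $D-H_1$ as before gives $|W^{-1/2}\zeta|^2=\langle Z,\zeta\rangle+o(e^4)$. After multiplication by $\alpha^2$, this says $\langle Y,(I-\alpha W)Y\rangle=o(1)$. But (7) gives $\widehat W=I-\alpha W-YY^T+o(1)$. Hence
$$0\le\langle Y,\widehat WY\rangle=-|Y^TY|^2+o(1),$$
a contradiction.

Finally, at a tame iterate with large index, (13) gives $\Psi_{k+1}\le\Psi_k/2+k^2\tau_k$. Here $k^2\tau_k\to0$ by (17). So once $\Psi_k<\eta$ at a sufficiently large index, all later iterates are tame. The bounds on $\kappa_k$ then follow from (13). □

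By (17) and Proposition 2(b), for any given ratios and almost every successful starting point,
$$\|J_k\|\le(K\sqrt\theta)^k\quad\text{for all large }k. \tag{18}$$

**Proposition 10** *Under the random rule, grazing has probability zero from every starting point.*

*Proof:* In this proof constants may depend on $\varepsilon$. Let $q(X)$ be the probability that the sequence from $X$ is successful and has $\Psi_k\ge\eta$ for all $k\ge0$. If the proposition fails, then $q>0$ somewhere. Lévy's zero-one law then gives points $X^{(i)}\to X^*$ with $q(X^{(i)})\to1$. Call such a family *persistent*. By (17), it has $g\asymp\tau$ and $\sigma\asymp\tau^2$.

Write $X^t=X-(1-t)\Delta(X)$. The number $q(X)$ is at most the average of $q(X^t)$ over $t\in(0,\varepsilon)$. Hence, for a persistent family and any $t_0\in[0,\varepsilon)$, we can choose positive $t_i\to t_0$ so that the successors again form a persistent family.

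We have $g(X^t)=(1-t)g(X^0)+tg(X)$ and $\sigma(X^t)\ge t\sigma$. For persistent successors this gives
$$\eta\le\Psi(X^{t_i})\le\frac K{t_i}\Big(\frac{g(X^0)}{g(X)}+t_i\Big)^2 .$$
Taking a small $t_0>0$ shows that $g(X^0)/g(X)$ is bounded away from zero along every persistent family.

Now take $t_0=0$. Then $\tau^+\asymp\tau$ and $\sigma^+\asymp\sigma$, while $\det\widehat W\to0$ by (8). Work in an eigenbasis of $W$, and pass to a subsequence along which $W/\tau$, $\sigma W^{-1}$ and $\widehat W$ converge. Call an index *large* if its eigenvalue is $\asymp\tau$, and *small* if it is $\asymp\sigma$. No index is both.

Proposition 5 gives $\alpha=O(1/\tau)$, $\Sigma=O(1)$ and $\alpha\zeta=O(\sqrt\sigma)$. By (7), $\lim\widehat W$ is therefore block diagonal, with a block on the large indices, a block on the small indices, and the identity elsewhere. A singular small block would give $\sigma^+=o(\sigma)$. So the large block is singular, and $\lim W^+/\tau$ has smaller rank than $\lim W/\tau$.

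We have produced a persistent family with fewer large indices. Repeating the construction leads to a contradiction, since the top index is always large. □

**Proposition 11** *Under the random rule, from every starting point, the following holds almost surely. If the sequence is successful and has infinitely many non-round iterates, then $\prod_{j\le k}(\delta_j+\varepsilon_j)\ge c^k$ for all large $k$.*

*Proof:* Condition on a tame, non-round $X_k$. For $l\ge1$, let $E_l$ be the event that $X_{k+1},\dots,X_{k+l}$ are tame and round. We claim that
$$\Pr(E_l,\ \delta_{k+l}\le y)\le Ky(K\varepsilon)^{l-1}\qquad(y>0). \tag{19}$$
Fix the later ratios and vary $\varepsilon_k$, so that $X_{k+1}$ moves along a line. On the event in (19), (13) gives $\tau_{k+l}\le(4\varepsilon)^l\tau_k$. So the traceless part of $W_{k+l}$ has norm at most $Ky(4\varepsilon)^l\tau_k$. By Proposition 8, its derivative with respect to $\varepsilon_k$ has norm at least $2^{-l}\tau_k$. Proposition 1, applied to its entries, shows that these $\varepsilon_k$ form a set of length at most $y(K\varepsilon)^l$. Dividing by $\varepsilon$ proves (19).

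Put $Y_k=\sum_l\mathbf 1_{E_l}\log(1/\delta_{k+l})$ if $X_k$ is tame and non-round, and $Y_k=0$ otherwise. By (19) and Minkowski's inequality, the conditional second moment of $Y_k$ is at most $K$. The value of $Y_k$ is known by the next non-round time. The strong law for martingale differences, applied along the non-round times, gives $\sum_{k\le N}Y_k\le KN$ for large $N$, almost surely.

Almost surely $\varepsilon_k\ge k^{-2}$ for large $k$. So by Propositions 9 and 10, a successful sequence is almost surely eventually tame. The $Y_k$ then account for all but finitely many round iterates. The non-round iterates have $\delta_j\ge\delta_0$, and the result follows. □

## 6 Failure From Almost Every Starting Point

**Theorem 12** *Let (1) be regular, with $s\ge2$ and $\nu>s(s+1)/2$. There is $\varepsilon_0>0$, depending on the program, with the following property. For every $\varepsilon\in(0,\varepsilon_0)$ and almost every $X_0\in\mathcal F$, the random rule gives*
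$$\lim_{k\to\infty}C\bullet X_k>C\bullet X^*\quad\text{with probability one.}$$

*Proof:* Discard the null set of pairs $(X_0,(\varepsilon_k))$ on which one of the almost sure conclusions above fails. Suppose that a remaining sequence is successful. It is eventually tame, with $\kappa_k=O(k^2)$, $\varepsilon_k\ge k^{-2}$ and $e_k\le(2\sqrt\theta)^k$. So Proposition 7 applies for large $k$.

*Case 1: all iterates from some index on are round.* Since $s\ge2$, the cone $\mathcal C(X_k)$ contains a vector with $A\ne0$. For large $k$, Proposition 8(a) shows that its images satisfy $|A_j|\ge2^{k-j}|A_k|$. As $J_k$ is invertible, this contradicts (18).

*Case 2: infinitely many iterates are not round.* By (14) and Proposition 11, there are numbers $f_j\in(0,1]$ such that
$$f_jI\preceq B_j\preceq I,\qquad \prod_{i=k}^jf_i\ge c^j\qquad(j\ge k,\ k\text{ large}). \tag{20}$$
Also $|z_{j+1}|\ge f_j|z_j|-K\kappa_j^p\tau_j$ and $c^{-j}|z_{j+1}|\to0$. Using $\tau_j\le\kappa_j\theta^{j-k}\tau_k$, we obtain
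$$|z_k|\le K\sum_{j\ge k}\frac{\kappa_j^p\tau_j}{f_k\cdots f_j}\le K^k\tau_k . \tag{21}$$
Thus $e_k/\tau_k\le K^k$, and both $\tau_k$ and $\rho_k$ are at most $(K\theta)^k$ for large $k$. Equations (15) and (16) become
$$|\dot W_{j+1}|\le K|\dot W_j|+(K\theta)^{j/2}|\dot z_j|,\qquad |\dot z_{j+1}-B_j\dot z_j|\le K^j|\dot W_j|+(K\theta)^{j/2}|\dot z_j| .$$

Put $L=8s\nu$. Since $d\ge1$, at a large time $k$ we may take $\dot W_k=0$ and $|\dot z_k|=1$. Let $k\le j\le Lk$. As long as $|\dot z|\le2$ before time $j$, the first inequality gives $|\dot W_j|\le K^{Lk}\theta^{k/2}$. The second then gives, with a larger $K$,
$$|\dot z_j-B_{j-1}\cdots B_k\dot z_k|\le(K^L\sqrt\theta)^k .$$
For small $\varepsilon$ the right side is below $c^{Lk}/2$. So the bound $|\dot z_j|\le2$ persists by induction, and (20) gives $|\dot z_{Lk}|\ge c^{Lk}/2$.

On the other hand, $\|J_k\|\le1$ by (18), so Proposition 2(c) gives $\|J_k^{-1}\|\le\varepsilon^{-2\nu k}$. Therefore
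$$\|J_{Lk}J_k^{-1}\|\le\big(K\varepsilon^{1/(2s)}\big)^{Lk}\varepsilon^{-2\nu k}=\big(K\varepsilon^{1/(4s)}\big)^{Lk}.$$
Since $K$ and $c$ do not depend on $\varepsilon$, the two estimates are incompatible for small $\varepsilon$.

So the successful pairs form a null set, and Fubini's theorem completes the proof. □

When $s=2$, no randomness is needed.

**Theorem 13** *Let (1) be regular, with $s=2$ and $\nu\ge4$. There is $\mu_0<1$, depending on the program, such that for every fixed ratio $\mu\in(\mu_0,1)$,*
$$\lim_{k\to\infty}C\bullet X_k>C\bullet X^*\quad\text{for almost every }X_0\in\mathcal F.$$
*In particular this holds for (4), and on a nonempty open set of data whenever $\nu\ge4$ and $\nu+\sqrt{2\nu}\le n+2$.*

*Proof:* Put $\varepsilon=1-\mu$. Constants in $O_\varepsilon(\cdot)$ may depend on $\varepsilon$.

*Sequences that are not grazing.* By Propositions 9 and 8(b), a successful sequence of this kind is eventually always round or eventually never round. Case 1 above excludes the first possibility for almost every start.

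In the second, $B_k\succeq cI$ and $\kappa_k\le1/\varepsilon$ for large $k$. The sum in (21) then gives $e_k=O_\varepsilon(\tau_k)$, so $\gamma_k=O_\varepsilon(\sqrt{\tau_k})$. The eigenvalues of $W$ differ by at least $\delta_0\tau$. By (12), the vector $u$ in (15) is thus within $O_\varepsilon(\sqrt\tau)$ of a unit top eigenvector of $W$. With $P(W)=W-\mu W^2/\lambda_{\max}(W)$, we get
$$W^+=P(W)+O_\varepsilon(\tau^{3/2}),\qquad \dot W^+=P'(W)\dot W+O_\varepsilon(\sqrt\tau)(|\dot W|+|\dot z|).$$

In an eigenbasis of $W$, define the norm
$$N=\sqrt{\det W}\,\Big(\frac{|\dot W_{11}|}\tau+\frac{|\dot W_{22}|}\sigma+\frac{|\dot W_{12}|}{\tau-\sigma}\Big).$$
It is equivalent to $|\dot W|$, with constants depending on $\varepsilon$. The bracket measures the variation of the logarithms of the eigenvalues and of the eigenvector angle.

The map $P$ keeps the eigenvectors and replaces the eigenvalues by $\varepsilon\tau$ and $\sigma(1-\mu\sigma/\tau)$. Since $1-\mu\sigma/\tau\ge\delta_0$, it enlarges the bracket by a factor at most $K$, independent of $\varepsilon$. The norms at $P(W)$ and at the non-round matrix $W^+$ agree up to a factor $1+o(1)$. Hence (8) and (16) give, for large $k$,
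$$N^+\le K\theta N+o(1)|\dot z|,\qquad |\dot z^+|\ge c|\dot z|-O_\varepsilon(N).$$
Take $\varepsilon$ so small that $K\theta<c/4$. For a suitable $c_\varepsilon>0$, the cone $N\le c_\varepsilon|\dot z|$ is then eventually invariant, and $|\dot z^+|\ge c|\dot z|/2$ on it. For almost every start, this contradicts (18) and Proposition 2(a).

*Grazing sequences.* Here eventually $\eta\le\Psi_k\le K$. Use coordinates $(h,\Psi,\varphi,z)$, where
$$W=h^2u_1u_1^T+h^4\Psi^{-1}u_2u_2^T$$
and $(u_1,u_2)$ is the orthonormal basis at angle $\varphi$. We extend the algorithm to $h=0$.

Parametrize $H\in\mathcal L$ by $\Omega=W^{-1/2}\omega'W^{-1/2}$, written in this basis, and by $y=v'/h^2$. Then $\bar H=H/h^2$ and $W^{-1/2}\zeta'$ are linear in $(\Omega,y)$ and analytic in the coordinates, including at $h=0$. At $h=0$, $z=0$, we have $\bar H_{22}=\Omega_{11}u_1u_1^T$ and
$$|X^{-1/2}HX^{-1/2}|^2=|\Omega|^2+2\Psi|u_2^T\bar H_{21}|^2,\qquad C\bullet H/h^2=\Omega_{11}.$$
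The quadratic form is positive definite by (R3). Also by (R3), the minimum of $|u_2^T\bar H_{21}|^2$ over $y$ is $G(\varphi)\Omega_{11}^2$, where $G$ is positive and analytic. Put $Y=\sqrt{G(\varphi)\Psi}$.

Solving (2), we find that $V/h^2$ extends analytically. At $h=0$, $z=0$, its nonzero eigenvalues are a positive multiple of $1,Y,-Y$. There
$$\widehat W=\operatorname{diag}(1-a,\ 1-a^2Y^2),\qquad a=\mu/\max(1,Y).$$
At $h=0$ the top eigenvalue of $W^+/h^2$ is simple. We also have $\Psi^+=\Psi(\tau^+/\tau)^3/\det\widehat W$. So the step extends continuously near $h=0$, $z=0$, and analytically near those of these points where $Y\ne1$. The extension satisfies $\varphi^+=\varphi+O_\varepsilon(h)$ and $z^+=z+O_\varepsilon(h^2)$. At $h=0$, $z=0$, it has $\partial h^+/\partial h=\sqrt{1-a}$ and $Y^+=F(Y)$, where
$$F(Y)=\frac{\varepsilon Y}{\sqrt{1-\mu^2Y^2}}\quad(Y\le1),\qquad F(Y)=\frac{Y-\mu}{\sqrt{1-\mu^2}}\quad(Y\ge1).$$

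The only positive fixed point of $F$ is $Y_*=\mu/(1-\sqrt{1-\mu^2})>1$. Every other positive orbit tends to $0$ or $\infty$. For a grazing sequence, the limit points of $Y_k$ form a compact, forward invariant subset of $(0,\infty)$. Hence $Y_k\to Y_*$. Since $\sum h_k<\infty$, the angles converge as well.

So the sequence converges to a point on the circle of fixed points $h=0$, $z=0$, $Y=Y_*$. At such a point, the derivative of the extended step has eigenvalues
$$\sqrt{1-a},\quad 1,\ \dots,\ 1,\quad (1-\mu^2)^{-1/2}.$$
It is invertible and has exactly one expanding eigenvalue. By the center-stable manifold theorem [14, Theorem III.7], the orbits that remain in a small neighborhood of that point lie on a $C^1$ hypersurface. Finitely many such neighborhoods cover the circle. By Proposition 2(a), the starting points of grazing sequences form a null set. This use of the center-stable manifold theorem follows Lee et al. [7]. □

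The two conditions on $s$ are necessary.

**Proposition 14** *Let (1) be regular, with $s=1$ or $d=0$, and let $\varepsilon$ be sufficiently small. There is a nonempty open set of starting points from which the fixed rule succeeds and the random rule succeeds with probability at least $1/2$.*

*Proof:* Assume that $\varepsilon_k\ge\varepsilon/(k+2)^2$ for all $k\ge0$. This holds under the fixed rule, and it has probability $1/2$ under the random rule. Start with $\kappa_0<2$, $|z_0|<\tau_0$, and $\tau_0$ very small relative to $\varepsilon$.

While the iterates are tame, (13) gives $\tau_k\le3^{-k}\tau_0$ and $\kappa_k\le K(k+2)^2/\varepsilon$. So $\Psi_k$ stays arbitrarily small. If $d=0$, then $\rho_k=O(\tau_k)$, and tameness persists.

If $s=1$, then $\kappa=1$. Put $r=\tau^+/\tau$, which lies in $[\varepsilon_k,2\varepsilon_k]$ by (8) and (13). By (7) and (11), $1-\alpha\tau=r+O(e+\rho)$. So (14) gives $e^+\le K(re+\rho e+\tau)$, and hence
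$$\rho^+\le K\varepsilon\rho+K(\rho^3+\tau)/\varepsilon_k .$$
Induction gives $\rho_k\le2^{-k}\sqrt{\tau_0}$, and again tameness persists. In both cases $e_k^2\le\eta\tau_k\to0$. □

## 7 Concluding Remarks

In the setting of Theorems 12 and 13, the suggestion in [10] of choosing the starting point well cannot be carried out robustly. Every open set of starting points, however close to the central path or to the optimum, consists almost entirely of bad ones. The theorems do not exclude success on a null set.

Three limitations remain.

* The threshold on the ratio depends on the program and is not explicit. We make no claim about short steps or moderate ratios.
* Condition (R3) forces $\nu\le n$, so larger feasible dimensions are not covered.
* For $s\ge3$ we have proved failure for almost every sequence of ratios, but not for a fixed ratio. Randomness is used there to exclude grazing and to bound the Jacobian determinant from below. We expect the conclusion of Theorem 13 to hold for all regular programs with $s\ge2$ and $d\ge1$.
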